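# Distribution-free properties of additive isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact distribution of the least squares fit in additive isotonic regression with $d$ independent covariates. For every fixed response vector, the fit is distributed as a linear analysis of variance fit on $d$ factors, whose levels are the cycles of independent uniform permutations. This gives an exact distribution-free risk formula at constant signals and a sharp oracle inequality under two moments, for all $n$ and $d$. It also shows that $d\sim n/\log n$ is the threshold for interpolation. Under Gaussian noise, least squares attains the minimax risk over additive monotone functions of bounded variance, which we show has order $\min\{1,d\log n/n\}^{2/3}$. In contrast, for a fixed design, the risk is not distribution-free in convex regression or on any connected partial order other than a chain.

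## 1 Introduction

In additive isotonic regression [1] one observes covariates $X_i=(X_{i1},\dots,X_{id})$, for $i=1,\dots,n$, and responses
$$Y=\theta^*+\sigma Z,\qquad \theta^*_i=f^*(X_i).$$
One then fits a function from the class $\mathcal F$ of sums $f_1(x_1)+\dots+f_d(x_d)$ with each $f_j$ non-decreasing. We assume that $n\ge2$ and that the $X_i$ are i.i.d. with independent, continuously distributed coordinates. The vector $Z$ is independent of the design, and its entries have mean zero and variance one.

Let $\mathcal M_j\subset\mathbb R^n$ be the cone of vectors that are non-decreasing in the order of $X_{1j},\dots,X_{nj}$. The least squares estimator (LSE) is the Euclidean projection
$$\hat\theta=\Pi_K(Y),\qquad K=\mathcal M_1+\dots+\mathcal M_d .$$
Its risk is $R(\hat\theta,f^*)=n^{-1}\mathbb E\|\hat\theta-\theta^*\|^2$, averaged over design and noise. When $f^*$ is constant, the risk is $\sigma^2n^{-1}\mathbb E\|\Pi_K(Z)\|^2$.

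For $d=1$, Soloff, Guntuboyina and Pitman [17] showed that this expectation equals $\rho n+(1-\rho)H_n$ for all exchangeable errors with correlation $\rho$. Here $H_n$ is the harmonic number. They asked whether other shape constraints, such as convexity, allow exact finite-sample calculations. Their proof uses the greatest convex minorant, which has no counterpart for $d\ge2$.

We show that the additive model is nevertheless exactly solvable. Take independent uniform permutations $\tau_1,\dots,\tau_d$ of $\{1,\dots,n\}$. Let $L_j$ be the space of vectors that are constant on the cycles of $\tau_j$, and put
$$L=L_1+\dots+L_d,\qquad D=\dim L,\qquad \delta_{n,d}=\mathbb ED .$$
Our main result is that
$$\Pi_K(y)\overset{d}{=}\Pi_L(y)\qquad\text{for every }y\in\mathbb R^n. \tag{1.1}$$
The right side is linear in $y$. Consequently, if $\rho$ is the average pairwise correlation of the errors, then
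$$\mathbb E\|\Pi_K(Z)\|^2=\rho n+(1-\rho)\,\delta_{n,d}. \tag{1.2}$$

The identity also controls the risk at non-constant signals. For Gaussian noise and every $f^*\in\mathcal F$ we obtain
$$R(\hat\theta,f^*)\le \frac{\sigma^2dH_n}{n}+3\Big(\frac{\sigma^2\,\mathrm{sd}(f^*)\,dH_n}{n}\Big)^{2/3}, \tag{1.3}$$
where $\mathrm{sd}(f)$ is the standard deviation of $f(X_1)$. No boundedness, sparsity or tuning is needed. The rate is minimax, including its logarithm.

Earlier theory for this estimator is mostly asymptotic. Mammen and Yu [12] proved a pointwise oracle property for fixed $d$, and Chen and Samworth [3] proved consistency. Both allow dependent covariates. Han and Wellner [8] gave an oracle inequality for one monotone component of an additive model, in probability and with an unspecified constant and a factor $\log^2n$. On a full lattice design, which requires $n\ge2^d$, the problem separates into univariate ones [7, 16]. To our knowledge, (1.1)–(1.3) are new for every $d\ge2$. Some assumption on the design is necessary, since two oppositely ordered covariates give $K=\mathbb R^n$.

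Section 2 proves (1.1) as a case of an identity for general convex objectives. Section 3 derives the statistical consequences. Section 4 returns to the setting of [17], a single fixed cone, and rules out distribution-free formulas for convex regression and for all other connected partial orders.

## 2 Main Result

Partition $\{1,\dots,p\}$ into blocks $B_1,\dots,B_m$. Let $\omega$ consist of an independent uniform ordering of each block, and let $C_\omega\subset\mathbb R^p$ be the cone of vectors that are non-decreasing along each ordering. Blocks of size one are unconstrained parameters. Let $\tau$ consist of an independent uniform permutation of each block, and let $L_\tau$ be the space of vectors that are constant on its cycles.

We use the cycle lemma of Spitzer [19].

**Lemma 2.1.** *Suppose $k$ numbers sum to zero and no nonempty proper subset of them does. Then exactly $(k-1)!$ of their orderings have all terminal sums non-negative.*

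Indeed, exactly one cyclic rotation of each ordering qualifies: the one that starts just after the largest partial sum.

**Theorem 2.2.** *If $\phi:\mathbb R^p\to\mathbb R$ is differentiable and strongly convex, then*
$$\operatorname*{argmin}_{C_\omega}\phi\ \overset{d}{=}\ \operatorname*{argmin}_{L_\tau}\phi .$$
*If $\phi$ is only differentiable and convex, then $\inf_{C_\omega}\phi\overset{d}{=}\inf_{L_\tau}\phi$.*

*Proof.* Suppose $\phi$ is strongly convex, and put $\phi_w=\phi-\langle w,\cdot\rangle$. For a partition $\mathcal P$ refining the blocks, let $\beta_{\mathcal P}$ minimize $\phi_w$ over the vectors that are constant on its parts. The gradient $g_{\mathcal P}=\nabla\phi_w(\beta_{\mathcal P})$ sums to zero on each part. We claim that for almost every $w$ and all $\mathcal P$:

(a) $g_{\mathcal P}$ has nonzero sum on every nonempty proper subset of a part;

(b) $\beta_{\mathcal P}$ takes different values on different parts of the same block.

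For (a), let $S$ be such a subset of a part $c$, and choose $i\in S$ and $i'\in c\setminus S$. Adding $t(e_i-e_{i'})$ to $w$ leaves $\beta_{\mathcal P}$ unchanged and shifts the sum over $S$ by $-t$. By Fubini's theorem, the sum vanishes only for a null set of $w$. If (b) fails, then $\beta_{\mathcal P}=\beta_{\mathcal P'}$ for a partition $\mathcal P'$ that merges two parts, and so (a) fails for $\mathcal P'$.

Fix $w$ satisfying (a) and (b). For a given $\omega$, let $\mathcal P$ consist of the level sets, within blocks, of the minimizer over $C_\omega$. That minimizer is a local minimum among vectors constant on the parts of $\mathcal P$, so it equals $\beta_{\mathcal P}$.

Now fix $\mathcal P$ and count the orderings $\omega$ that produce it. By (b), we have $\beta_{\mathcal P}\in C_\omega$ exactly when $\omega$ lists the parts of each block one after another, in increasing order of their values. The feasible directions at $\beta_{\mathcal P}$ are then generated by the vectors $\pm\mathbf 1_c$ and the indicators of terminal segments of the parts $c$. So $\beta_{\mathcal P}$ is optimal exactly when all terminal sums of $g_{\mathcal P}$ within each part are non-negative. By (a) and Lemma 2.1, the number of such $\omega$ is
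$$\prod_{c\in\mathcal P}(|c|-1)!.$$
This is also the number of $\tau$ with cycle partition $\mathcal P$, which proves the identity for $\phi_w$.

By strong convexity, each of the finitely many minimizers is continuous in $w$, so we may let $w\to0$. For the last assertion, apply the first to $\phi+\varepsilon\|\cdot\|^2$ and let $\varepsilon\downarrow0$. ∎

The function $\phi$ need not be separable or symmetric. This lets us pass the identity through a linear map with a large kernel.

**Corollary 2.3.** *For every $n\times p$ matrix $A$, every polyhedron $Q\subset\mathbb R^p$ containing $0$, and every $y\in\mathbb R^n$,*
$$\Pi_{A(C_\omega\cap Q)}(y)\overset{d}{=}\Pi_{A(L_\tau\cap Q)}(y).$$
*In particular, (1.1) holds.*

*Proof.* Apply Theorem 2.2 to
$$\|y-A\beta\|^2+\varepsilon\|\beta\|^2+M\operatorname{dist}^2(\beta,Q).$$
Let $C$ be any of the cones $C_\omega$ or $L_\tau$. As $M\to\infty$, the minimizer over $C$ converges to the minimizer $\beta_\varepsilon$ of the first two terms over $C\cap Q$. As $\varepsilon\downarrow0$, the norm $\|y-A\beta_\varepsilon\|$ tends to the distance from $y$ to the polyhedron $A(C\cap Q)$. Hence $A\beta_\varepsilon$ tends to the projection.

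For (1.1), use $d$ blocks of size $n$, with $Q=\mathbb R^{nd}$ and $A(\beta_1,\dots,\beta_d)=\sum_j\beta_j$. The covariates supply independent uniform orderings. ∎

Linear covariates can be included as blocks of size one. The theorem also applies to logistic, Poisson and Cox regression. When the responses are independent of the design, the maximized additive isotonic likelihood has the same law as the maximized likelihood of the random factor model.

For univariate least squares, Theorem 2.2 is the classical correspondence between faces of the convex minorant and cycles [18, 19]. For positive definite quadratic $\phi$, the count is essentially that of Lofano and Paolini [11] and Kabluchko [9], who project a point onto all chambers of a hyperplane arrangement; see also [6]. Linear images of such chambers in general position were studied in [10]. The additive model is a highly degenerate image, and Corollary 2.3 needs no general position assumption.

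## 3 Consequences for Additive Isotonic Regression

The number of cycles of a uniform permutation is distributed as a sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$. Thus $\delta_{n,1}=H_n$.

**Corollary 3.1.** *Formula (1.2) holds, and*
$$n-(n-1)\Big(1-\frac{H_n-1}{n-1}\Big)^d\ \le\ \delta_{n,d}\ \le\ 1+d(H_n-1). \tag{3.1}$$

*Proof.* Let $J$ be the projection onto constants. The matrix $\mathbb E\Pi_L$ commutes with permutations, fixes constants and has trace $\delta_{n,d}$. Hence
$$\mathbb E\Pi_L=J+\frac{\delta_{n,d}-1}{n-1}(I-J). \tag{3.2}$$
Apply (1.1) conditionally on $Z$. Since $\mathbb E\|JZ\|^2=1+(n-1)\rho$ and $\mathbb E\|Z\|^2=n$, we get (1.2).

The upper bound in (3.1) holds because each $L_j$ contains the constants. If a fixed subspace $W$ contains the constants, then
$$\dim(W+L_j)-\dim W=\operatorname{rank}(\Pi_{W^\perp}\Pi_{L_j}\Pi_{W^\perp})\ge\operatorname{tr}(\Pi_{W^\perp}\Pi_{L_j}).$$
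By (3.2) with $d=1$, the right side has mean $(n-\dim W)(H_n-1)/(n-1)$. Induction gives the lower bound. ∎

In particular, $\delta_{n,d}=1+d(H_n-1)+O(d^2\log^2n/n)$.

For $d=2$, the space $L_1\cap L_2$ consists of the vectors constant on the orbits of the group generated by $\tau_1,\tau_2$. A given $k$-set is an orbit with probability $t_k/\binom nk^2$, where $t_k$ is the probability that two uniform permutations of $k$ points act transitively [4]. Therefore
$$\delta_{n,2}=2H_n-\sum_{k=1}^n\frac{t_k}{\binom nk},\qquad\text{where}\quad\sum_{k=1}^n\frac{k\,t_k}{\binom nk}=n .$$
For example, $\delta_{2,2}=7/4$ and $\delta_{3,2}=85/36$.

Identity (1.1) also gives an exact test of constancy. If $f^*$ is constant and $Z\sim N(0,I_n)$, then
$$\sigma^{-2}\big(\|\hat\theta-\bar Y\mathbf 1\|^2,\ \|Y-\hat\theta\|^2\big)\overset d=\big(\chi^2_{D-1},\ \chi^2_{n-D}\big),$$
where the two variables on the right are independent given $D$.

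We next allow $d$ to grow arbitrarily with $n$. If $f^*$ is constant and $Z$ has a density, then (1.1) gives $\mathbb P(\hat\theta=Y)=\mathbb P(D=n)$.

**Theorem 3.2.** *As $n\to\infty$, uniformly in $d\ge1$,*
$$\delta_{n,d}=(1+o(1))\min\{n,\ d\log n\}.$$
*For fixed $\eta>0$, the probability $\mathbb P(D=n)$ tends to $0$ if $d\le(1-\eta)n/\log n$, and to $1$ if $d\ge(1+\eta)n/\log n$.*

*Proof.* The total number of cycles bounds $D$, and its mean and variance are at most $dH_n$. This gives the upper bound on $\delta_{n,d}$ and, by Chebyshev's inequality, the limit $0$.

For the other direction, fix a subspace $W$ of codimension $q\ge1$ and put $\gamma=\dim(W+L_1)-\dim W$. Generate the cycles by stick-breaking [15, Chapter 3]. Take independent uniform variables $U_1,U_2,\dots$ on $[0,1]$. In round $l$, each unassigned index joins a set $c_l$ independently with probability $U_l$. The nonempty sets $c_l$ have the law of the cycle partition.

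Choose $q$ indices whose coordinate vectors are independent modulo $W$, and let $q_l$ of them be unassigned before round $l$. Among these, we can choose $s=q_l-l+1$ that are independent modulo
$$W_l=W+\operatorname{span}(\mathbf 1_{c_1},\dots,\mathbf 1_{c_{l-1}}),$$
provided $s\ge1$. As in Odlyzko's argument [14], condition on $U_l$ and on the decisions of all other indices. At most one pattern of the $s$ remaining decisions puts $\mathbf 1_{c_l}$ in $W_l$. So, given the past, round $l$ fails to add a dimension with probability at most
$$\mathbb E\max(U_l,1-U_l)^s\le\min\{3/4,\ 2/(s+1)\}.$$
In particular, $\mathbb P(\gamma\ge1)\ge1/4$.

Let $m=\lfloor(1-\varepsilon)\log q\rfloor$. Given the $U_l$, the variable $q_m$ is binomial with parameters $q$ and $\prod_{l<m}(1-U_l)$. The variables $-\log(1-U_l)$ are standard exponential, so $\mathbb P(q_m\ge q^{\varepsilon/2})\to1$ as $q\to\infty$. Hence
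$$\mathbb P(\gamma<m)\le o(1)+\frac{2m}{q^{\varepsilon/2}-m}\to0,$$
uniformly in $n$ and $W$.

Now add $L_1,L_2,\dots$ one at a time, and put $q_0=n/\log^2n$. While the codimension is at least $q_0$, each step adds at least $(1-2\varepsilon)\log n$ dimensions with conditional probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $\varepsilon d$ steps fail to do so. On that event,
$$D\ge\min\{n-q_0,\ (1-3\varepsilon)d\log n\}.$$
This proves the first assertion.

If $d\ge(1+\eta)n/\log n$, the same bound shows that the first $\lfloor(1+\eta/2)n/\log n\rfloor$ steps leave codimension at most $q_0$, with probability tending to one. For large $n$, more than $8q_0$ steps remain. Each lowers a positive codimension with conditional probability at least $1/4$, so $\mathbb P(D=n)\to1$. ∎

To treat non-constant signals, define for $\theta\in K$
$$F_\theta(z)=\sup_{u\in K-\theta}\{2\langle z,u\rangle-\|u\|^2\}=\|z\|^2-\operatorname{dist}^2(\theta+z,K).$$
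As in [2], the inequality $\|Y-\hat\theta\|^2+\|\hat\theta-\theta\|^2\le\|Y-\theta\|^2$ rearranges to
$$\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+F_\theta(\sigma Z). \tag{3.3}$$
This holds for any closed convex set. Since $K$ is a cone, we also have
$$F_\theta(z)=\|\Pi_K(\theta+z)\|^2-\|\theta\|^2-2\langle\theta,z\rangle. \tag{3.4}$$

**Corollary 3.3.** *If the errors are uncorrelated and $f^*\in\mathcal F$, then*
$$\frac{\sigma^2\delta_{n,d}}n\le R(\hat\theta,f^*)\le\frac{\sigma^2\delta_{n,d}}n+2\sigma\,\mathrm{sd}(f^*)\sqrt{\frac{\delta_{n,d}}n}.$$
*Thus, for fixed $\sigma>0$ and any sequence of signals of bounded variance, the risk tends to zero if and only if $d=o(n/\log n)$.*

*Proof.* The residual $Y-\hat\theta$ lies in the polar cone $K^\circ$. Therefore
$$\|\hat\theta-\theta^*\|\ge\operatorname{dist}(\sigma Z,K^\circ)=\sigma\|\Pi_K(Z)\|.$$
For the upper bound, we may center $f^*$. Use (3.3) and (3.4) with $\theta=\theta^*$, the bound $\|\Pi_K(\theta^*+\sigma Z)\|\le\|\theta^*\|+\sigma\|\Pi_K(Z)\|$, and the Cauchy–Schwarz inequality. The last assertion follows from Theorem 3.2. ∎

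Suppose now that $f\in\mathcal F$ has components $f_j$ taking $k_j$ values. Let $B_{jb}$ be the set of $i$ for which $f_j(X_{ij})$ equals the $b$th value. Define $D_f$ as we defined $D$, but with $\tau_j$ uniform among the permutations that preserve every $B_{jb}$. Write $\|\cdot\|_{L^2}$ for the norm under the law of $X_1$.

**Corollary 3.4.** *Suppose the errors are uncorrelated. For every square integrable $f^*$ and every such $f$,*
$$R(\hat\theta,f^*)\le\|f-f^*\|_{L^2}^2+\frac{\sigma^2}n\,\mathbb ED_f .$$
*If all $k_j\le n$, then $\mathbb ED_f\le\sum_jk_j\log(en/k_j)$. If $f^*=f$, then $nR(\hat\theta,f^*)/\sigma^2\to\mathbb ED_f$ as $\sigma\downarrow0$.*

*Proof.* Put $\theta_i=f(X_i)$. The cone generated by $K-\theta$ is $T=T_1+\dots+T_d$, where $T_j$ imposes the order of the $j$th covariate only within each $B_{jb}$. Thus $F_\theta(z)\le\|\Pi_T(z)\|^2$.

Given $Z$ and the sets $B_{jb}$, the orderings within these sets are independent and uniform. Corollary 2.3 gives $\mathbb E\|\Pi_T(Z)\|^2=\mathbb ED_f$, and (3.3) gives the first claim. The second follows from $\mathbb ED_f\le\mathbb E\sum_{j,b}H_{|B_{jb}|}$, the bound $H_m\le\log(em)$ on nonempty blocks, and concavity.

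If $f^*=f$, then $(\hat\theta-\theta)/\sigma$ is the projection of $Z$ onto $(K-\theta)/\sigma$. Its norm is at most $\|Z\|$, and it equals $\Pi_T(Z)$ for small $\sigma$ because $K$ is polyhedral. Dominated convergence finishes the proof. ∎

The proof uses only the conditional law of the orderings. It therefore also covers dependent covariates whose joint density is constant on the cells of a product grid. One adds the grid points to the breakpoints of $f$.

For Gaussian noise, a change of measure turns (1.1) into an exact identity at every signal. The device is that of the Wills functional [21] and its conic version [13].

**Theorem 3.5.** *Let $Z\sim N(0,I_n)$. For every square integrable $f^*$,*
$$R(\hat\theta,f^*)\le\frac{\sigma^2dH_n}n+\inf_{f\in\mathcal F}\Big\{\|f-f^*\|_{L^2}^2+3\Big(\frac{\sigma^2\,\mathrm{sd}(f)\,dH_n}n\Big)^{2/3}\Big\}. \tag{3.5}$$
*Put $r=\min\{1,dH_n/n\}^{2/3}$. There is a universal $c>0$ such that, for all $n\ge4$ and $d\ge1$,*
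$$c\,\sigma^2r\le\inf_{\tilde\theta}\sup_{f^*}R(\tilde\theta,f^*)\le\sup_{f^*}R(\hat\theta,f^*)\le4\sigma^2r. \tag{3.6}$$
*The infimum is over all estimators, and the suprema are over $f^*\in\mathcal F$ with $\mathrm{sd}(f^*)\le\sigma$.*

*Proof.* By scaling, take $\sigma=1$.

*Upper bound.* Let $\theta_i=f(X_i)$. Adding a constant to $f$ does not change $F_\theta$, so in bounding $\mathbb EF_\theta(Z)$ we may center $f$. For $s>1$, substitute $y=\theta+z$ in the Gaussian integral, and then apply (1.1) for each $y$:
$$\begin{aligned}
\mathbb E\exp\Big(\frac{F_\theta(Z)}2-\frac{\|\Pi_K(\theta+Z)\|^2}{2s^2}\Big)
&=\mathbb E\int\exp\Big(-\frac{\|y-\Pi_Ky\|^2}2-\frac{\|\Pi_Ky\|^2}{2s^2}\Big)\frac{dy}{(2\pi)^{n/2}}\\
&=\mathbb E\,s^{D}.
\end{aligned}$$
The Bernoulli representation of the cycle counts gives
$$\mathbb Es^D\le\prod_{i=1}^n\Big(1+\frac{s-1}i\Big)^d\le e^{(s-1)dH_n}.$$
By (3.4), $\mathbb E\|\Pi_K(\theta+Z)\|^2=n\,\mathrm{sd}(f)^2+\mathbb EF_\theta(Z)$. Jensen's inequality now yields, with $s=1+t$,
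$$\mathbb EF_\theta(Z)\le\frac{2s^2}{s+1}\,dH_n+\frac{n\,\mathrm{sd}(f)^2}{s^2-1}\le(1+2t)\,dH_n+\frac{n\,\mathrm{sd}(f)^2}{t^2}.$$
Minimizing over $t>0$ and using (3.3) proves (3.5). For $f^*\in\mathcal F$ we also have $\|\hat\theta-\theta^*\|\le\|Z\|$, and the upper bound in (3.6) follows.

*Lower bound.* We may take the covariates uniform on $[0,1]$. Let $\ell=\lfloor\frac12\log_2n\rfloor$. If $d\ell>n$, use only $\lfloor n/\ell\rfloor$ of the covariates. It therefore suffices to prove a lower bound of order $(d\ell/n)^{2/3}$ when $d\ell\le n$. Put
$$k=\lceil(n/(d\ell))^{1/3}\rceil,\qquad p=d\ell k\le2n .$$

For $l=1,\dots,\ell$, cut $(2^{-l},2^{1-l}]$ into $k$ equal intervals $I$. Each has length at least $1/(2n)$. Let $\psi_I$ equal $-|I|^{-1/2}$ on the left half of $I$, equal $|I|^{-1/2}$ on the right half, and vanish elsewhere. Let $g_I$ be the non-decreasing step function that vanishes to the right of $I$ and whose jumps are the absolute values of those of $\psi_I$. Then $|g_I|\le4|I|^{-1/2}$. Summing a geometric series gives $\|\sum_Ig_I\|_{L^2}^2\le Ck^3\ell$ for a universal $C$.

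For $a\in[-1,1]^p$, define
$$f_a(x)=\frac\kappa{\sqrt n}\sum_{j=1}^d\sum_I\big(g_I(x_j)+a_{jI}\psi_I(x_j)\big).$$
This function lies in $\mathcal F$. By independence, its variance is at most a constant times $\kappa^2dk^3\ell/n\le8\kappa^2$. Fix a universal $\kappa\in(0,1]$ that makes the variance at most one.

Let $A$ be the $n\times p$ matrix with entries $\psi_I(X_{ij})/\sqrt n$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $A^\top A$. The functions $\psi_I(x_j)$ are orthonormal, so $\mathbb E\sum_h\lambda_h=p$ and
$$\mathbb E\sum_h\lambda_h^2\le p+\frac1n\mathbb E\Big(\sum_{j,I}\psi_I(X_{1j})^2\Big)^2\le p+\frac1n\Big(p^2+d\sum_I|I|^{-1}\Big)\le5p .$$

Give the coordinates of $a$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Given the design, $Y$ is a known vector plus $\kappa Aa+Z$. By the van Trees inequality [20], the error covariance of the posterior mean of $a$ is at least $(\kappa^2A^\top A+\pi^2I_p)^{-1}$. The Bayes risk is therefore at least
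$$\frac1n\,\mathbb E\sum_h\frac{\kappa^2\lambda_h}{\kappa^2\lambda_h+\pi^2}\ \ge\ \frac{\kappa^2}{n}\cdot\frac{p^2}{5\kappa^2p+\pi^2p},$$
by the Cauchy–Schwarz inequality. Since $p/n\ge(d\ell/n)^{2/3}$, the proof is complete. ∎

Known bounds on the components remove the logarithm. The risk is then at most a sum of $d$ univariate cube-root terms.

**Corollary 3.6.** *Let $Z\sim N(0,I_n)$, and let $f^*\in\mathcal F$ have components with values in $[0,V_j]$. The LSE under these additional constraints has risk at most*
$$3\sum_{j=1}^d\Big(\frac{\sigma^2V_j}n\Big)^{2/3}.$$

*Proof.* Take $\sigma=1$. For a compact convex $C\subset\mathbb R^n$, put
$$\mathcal W(C)=(2\pi)^{-n/2}\int e^{-\operatorname{dist}^2(y,C)/2}\,dy .$$
Define $F$ using the constraint set $C=\sum_j(\mathcal M_j\cap[0,V_j]^n)$. The same substitution as before gives $\mathbb Ee^{F_{\theta^*}(Z)/2}=\mathbb E\mathcal W(C)$. By Corollary 2.3, we may replace $C$ here by the Minkowski sum of the segments $[0,V_j\mathbf 1_c]$, over all $j$ and all cycles $c$ of $\tau_j$.

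Integration along lines parallel to a vector $v$ shows that
$$\mathcal W(C+[0,v])=\mathcal W(C)+\frac{\|v\|}{\sqrt{2\pi}}\,\mathcal W(\Pi_{v^\perp}C),$$
where the last functional is computed in $v^\perp$. Projection shortens segments. By induction, a sum of segments $[0,v]$ has $\mathcal W\le\prod_v(1+\|v\|/\sqrt{2\pi})$.

By the exponential formula for cycles, $\mathbb E\prod_{c}(1+V\sqrt{|c|/(2\pi)})$ is the coefficient of $x^n$ in
$$\frac1{1-x}\exp\Big(V\sum_{k\ge1}\frac{x^k}{\sqrt{2\pi k}}\Big);$$
compare the univariate calculation in [5]. Evaluating the exponential factor at $x=e^{-t}$ bounds this coefficient by $\exp(nt+V/\sqrt{2t})$. The best $t$ gives $\exp(\frac32(nV^2)^{1/3})$. Multiply over $j$, and apply Jensen's inequality and (3.3). ∎

## 4 Constraints That Are Not Distribution-Free

The results above average over several independent orderings. In this section, $K\subset\mathbb R^n$ is one fixed polyhedral cone. Call it *distribution-free* if $\mathbb E\|\Pi_K(Z)\|^2$ takes the same value $\delta$ for all i.i.d. errors with mean zero and variance one.

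**Theorem 4.1.**

(i) *The isotonic cone of a connected partial order is distribution-free if and only if the order is a chain.*

(ii) *Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct. The cone $\{(f(x_i))_{i\le n}:f\text{ convex}\}$ is distribution-free only when it is all of $\mathbb R^n$.*

*Proof.* Chains are covered by [17], so assume $n\ge3$. Suppose $K$ is distribution-free. Let $h(z)$ be the average of $\|\Pi_K(\cdot)\|^2$ over all permutations of $z$.

*Step 1: only pairs of coordinates interact.* By scaling, $h-\delta\|\cdot\|^2/n$ integrates to zero under $\mu^{\otimes n}$ for every centered, finitely supported $\mu$. Take $\mu=\sum_it_i\mu_i$ and extract the coefficient of $t_1\cdots t_n$. The integral then vanishes under every product $\mu_1\otimes\dots\otimes\mu_n$ of such laws.

Fix $z$, and let $z_S$ agree with $z$ on $S$ and vanish elsewhere. Use the centered variables $z_i(1-\xi_i/\varepsilon)$, with $\xi_i$ independent Bernoulli variables of mean $\varepsilon$. We get
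$$\sum_S\varepsilon^{|S|}(1-\varepsilon)^{n-|S|}\,h(z-z_S/\varepsilon)=\frac{\delta(1-\varepsilon)}{n\varepsilon}\|z\|^2 .$$
The function $h$ is homogeneous of degree two and has a Lipschitz gradient. Hence
$$h(z-z_S/\varepsilon)=\varepsilon^{-2}h(-z_S)+\varepsilon^{-1}\langle\nabla h(-z_S),z\rangle+O(\|z\|^2).$$
Up to $O(\varepsilon)$, each term with $S\ne\emptyset$ is thus a sum of functions of at most two coordinates. So $h$ is a pointwise limit of such sums. Every such sum satisfies the identity
$$h(z)=\sum_{|S|\le2}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}h(z_{S'}), \tag{4.1}$$
and therefore $h$ does too.

*Step 2: jumps in the face dimension must cancel.* Off finitely many hyperplanes, $\Pi_K$ is locally the orthogonal projection onto the span of a face. Let $N(z)$ be the dimension of that face, and let $\bar N$ be its average over permutations of $z$. Then $2\bar N$ is the Laplacian of $h$. By (4.1), $\bar N$ does not jump at generic points of a hyperplane whose normal has three or more nonzero entries.

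Cross a hyperplane at a generic point, in the direction of its unit normal $\nu$. The projection matrices on the two sides agree on the hyperplane, so they differ by $0$ or $\pm\nu\nu^\top$. If $N$ increases, then $\nu$ is orthogonal to the old span and lies in the new one. In that case
$$\nu\perp K\cap(-K),\qquad\text{and}\quad\langle\theta,\nu\rangle>0\ \text{ for some }\theta\in K. \tag{4.2}$$
For the second statement, take $\theta$ to be the fit just after the crossing.

*Step 3: convex regression.* The cone has nonempty interior and is defined by finitely many Jensen inequalities. If it is not $\mathbb R^n$, it has a facet. The inner normal $\nu$ of that facet has one negative entry and at least two positive entries.

Entering $K$ through this facet increases $N$. For the jump to cancel, some permutation $\nu'$ of $-\nu$ must satisfy (4.2). But $\nu'$ then annihilates affine functions and has exactly one positive entry. Jensen's inequality gives $\langle\theta,\nu'\rangle\le0$ on $K$, a contradiction.

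*Step 4: partial orders.* Here the span of each face consists of the vectors constant on the parts of a partition. A crossing that changes $N$ splits one part into two, or merges two into one, and $\nu$ is supported exactly on their union. Thus $\nu$ has full support precisely when $N$ moves between $1$ and $2$.

Let $\alpha(z)$ be the fraction of permutations of $z$ whose fit is constant. Across a hyperplane whose normal has full support, the jump of $\alpha$ is minus that of $\bar N$, which is zero. Across other hyperplanes, $\alpha$ does not change. Hence $\alpha$ is constant almost everywhere.

The fit to a vector is constant exactly when no nonempty upper set has an average above the overall average. Near $e_i$, this holds if and only if $i$ is the least element of the order. So the constant value of $\alpha$ is $0$ or $1/n$.

Averaging over Gaussian $z$ shows that this value is also the Gaussian measure of $K^\circ$ within $\mathbf 1^\perp$. Connectedness gives $K\cap(-K)=\mathbb R\mathbf 1$, so the measure is positive. If the order is not a chain, $K$ strictly contains the cone $\mathcal M$ of a linear extension. Then $K^\circ$ has smaller measure than $\mathcal M^\circ$, whose measure is $1/n$ by Lemma 2.1. This is a contradiction. ∎

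Two questions remain open. We do not know whether the rate in Theorem 3.5 holds for all errors with finite variance. We also do not know how far Corollary 3.4 extends, uniformly in $d$, to general dependent covariates.

## References

1. P. Bacchetti. Additive isotonic models. *J. Amer. Statist. Assoc.* 84, 1989.
2. P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46, 2018.
3. Y. Chen and R. J. Samworth. Generalized additive and index models with shape constraints. *J. R. Stat. Soc. B* 78, 2016.
4. J. D. Dixon. The probability of generating the symmetric group. *Math. Z.* 110, 1969.
5. F. Gao and R. A. Vitale. Intrinsic volumes of the Brownian motion body. *Discrete Comput. Geom.* 26, 2001.
6. C. Greene and T. Zaslavsky. On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs. *Trans. Amer. Math. Soc.* 280, 1983.
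7. A. Guntuboyina and B. Sen. Nonparametric shape-restricted regression. *Statist. Sci.* 33, 2018.
8. Q. Han and J. A. Wellner. Robustness of shape-restricted regression estimators: an envelope perspective. arXiv:1805.02542, 2018.
9. Z. Kabluchko. An identity for the coefficients of characteristic polynomials of hyperplane arrangements. *Discrete Comput. Geom.* 70, 2023.
10. Z. Kabluchko, V. Vysotsky and D. Zaporozhets. Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.* 27, 2017.
11. D. Lofano and G. Paolini. Euclidean matchings and minimality of hyperplane arrangements. *Discrete Math.* 344, 2021.
12. E. Mammen and K. Yu. Additive isotone regression. *IMS Lecture Notes Monogr. Ser.* 55, 2007.
13. M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51, 2014.
14. A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47, 1988.
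15. J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.
16. H. Ren. Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448, 2026.
17. J. A. Soloff, A. Guntuboyina and J. Pitman. Distribution-free properties of isotonic regression. arXiv:1812.04249, 2018.
18. E. Sparre Andersen. On the fluctuations of sums of random variables II. *Math. Scand.* 2, 1954.
19. F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 1956.
20. H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.
21. R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24, 1996.
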